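# An Iterated-Logarithm Bound on Overfitting for Split-Sample Metropolis

Claude

*Autonomous unpublished manuscript*

## Abstract

BC-LLM (Feng et al.) searches for interpretable concepts by letting a large language model (LLM) propose them and judging each proposal on a freshly drawn subset of the data. The split makes the sampler Bayesian when the LLM is Bayesian. However, LLMs are not, and on an infinite misspecified class even the exact posterior can overfit. This work shows that re-splitting gives a protection that the posterior lacks.

Suppose that the data are IID and that each accept/reject step ignores a random fraction $\omega$ of them. Suppose also that proposals do not depend on the current state, and that the data change their probabilities by a factor of at most $e^\kappa$. Any LLM that reads only a separate pilot sample has $\kappa=0$. We prove that a search over $N$ candidates then uses at most $(\kappa+\log\log N+O(1))/\omega$ nats of information about the sample, in place of the usual $\log N$. The order $\log\log N$ is sharp for general scores.

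For bounded log-likelihood ratios and fixed $\kappa$ and $\omega\le 1/2$, the stationary distribution therefore uses $O(\log n)$ nats for every prior on every countable class, whereas the posterior can use $\Omega(n)$. If an optimal model has positive prior mass, the stationary distribution is also consistent under arbitrary misspecification, adapts to fast rates without a learning rate, and yields finite-sample confidence sets. For coordinate-wise search we prove only the information bound, which is paid once per visit to a coordinate.

## 1 Introduction

A concept bottleneck model (CBM) predicts a label from a few human-readable concepts [2]. Feng et al. [1] proposed BC-LLM, which draws these concepts from an unlimited supply. At each step the data are split at random, an LLM proposes a concept after seeing one part, and a Metropolis step on the other part accepts or rejects it. The aim is to say which concepts matter, with trustworthy uncertainty, although the LLM makes mistakes.

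The existing theory leaves this aim open. The sampler is exact if the LLM proposes from a true partial posterior [1], but LLMs violate the identities that this requires [3]. Without coherence, consistency is proved in [1] for a finite pool with a well-separated optimum, and there is no coverage guarantee.

Exactness would not settle the matter either, because a CBM with a few concepts is almost always misspecified. A misspecified posterior can put nearly all its mass on an arbitrary one of two equally good models [4]. On an infinite class it can concentrate on pure noise, however large the sample [5].

We therefore study the re-split chain as a statistical procedure in its own right. Its key property has a simple explanation. An overfitted incumbent is rare because it is lucky on the whole sample. A challenger needs to be lucky only on the part used in the current step, and such challengers are far more common. Overfitted models are thus displaced much faster than they are found.

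Our results concern IID data and proposals that do not depend on the incumbent and have bounded dependence $\kappa$ on the data (Assumption 3.1). These proposals replace a whole CBM, or one concept while the others stay fixed.

- <u>A search over $N$ candidates overfits like a search over $\operatorname{polylog}N$</u>: For fixed $\kappa$ and $\omega$, this holds for every held-out score and every prior (Theorem 3.2). For bounded log-likelihood ratios, the expected generalization gap is $O(\sqrt{\log n/n})$ however long the chain runs.
- <u>The chain is consistent where Bayes is not</u>: Suppose in addition that log-likelihood ratios are bounded, $\omega\le1/2$, and an optimal model has positive prior mass. The stationary excess risk is then $O_P((\log n/n)^{1/(2-\beta)})$ under a Bernstein condition with unknown exponent $\beta$ (Theorem 3.4). No gap or entropy bound is needed.
- <u>Its credible sets are confidence sets</u>: In the same setting, the models whose probability is at least $n^{-O(1)}$ times their prior probability cover each optimal model, including under ties (Theorem 3.5).
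- <u>The bounds are close to optimal</u>: The iterated logarithm is necessary for general scores. On a natural class of $N$ models, the chain's risk is within a factor $O(\sqrt{\log\log N})$ of the best possible for its information budget (Section 4).

## 2 Related work

The split-sample update is due to Feng et al. [1]. Their consistency theorem treats an interleaved scan over $K$ concepts. It assumes at most $\exp(n^{1-\epsilon})$ candidates, a fixed gap, and a greedy path to the optimum. We need none of these conditions, but we do not treat the stationary law of the interleaved scan, so neither result contains the other.

Subsampling in the Metropolis step has mostly been studied as a computational device that approximately tempers the posterior [8, 9]. Proposition 4.1 shows that our chain can be far from the posterior at any fixed temperature. Work on genetic programming has observed empirically that resampling the training cases reduces overfitting [10].

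Mutual information controls selection bias, and choosing the best of $N$ candidates can use order $\log N$ nats [6, 7]. Existing guarantees for iterative procedures rely on a high temperature [11], or on limiting the number of improvements, the description length, or the number of subsampled queries [12–14]. With bounded log-likelihood ratios, our bound holds at unit temperature after arbitrarily many accepted moves.

Misspecified posteriors are usually repaired by estimating a learning rate [15, 16]; see [17] for a recent survey. Such methods already achieve adaptive rates. Our point is that an ordinary accept/reject step achieves them, together with low information and coverage. Bagged posteriors address overconfidence under ties by averaging over resampled datasets [18].

The proof borrows three ideas. Ranking models by the prior mass above them comes from nested sampling [22]. Bounding information by comparing an algorithm with versions that omit data comes from Feldman and Steinke [19]; we use a pointwise analogue based on Finner's inequality [20]. The passage from a Rényi-type information to tail bounds follows [21]. What is new, to our knowledge, is that the Metropolis chain admits such a comparison at a cost of only $\log\log N$. Section 4 adapts the example of [5] and the fingerprinting lower bound of [23]; see [24] for a related quadratic price of stability.

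## 3 Method and guarantees

Let $\mathcal D=(Z_1,\dots,Z_n)$ be IID and let $\mathcal F$ be a countable set of models. In the main example, $Z_i=(x_i,y_i)$ and $f\in\mathcal F$ is a list of $K$ concepts together with finite-precision logistic coefficients. Concept annotations are treated as fixed functions of $x$. Logarithms are natural.

### 3.1 Review: The split-sample update

Fix an integer $m=\omega n$ with $0<m<n$. A *score* $s(f;Z_H)$ is any real function of a model and the observations indexed by $H$.

> **Algorithm 1: Split-sample update of the incumbent $f$**
>
> 1. Draw a uniform subset $S\subset[n]$ of size $m$, and let $H=[n]\setminus S$.
> 2. Draw a challenger $g\sim Q_S$.
> 3. Replace $f$ by $g$ with probability $a_H(f,g)=\min\{1,\,e^{s(g;Z_H)-s(f;Z_H)}\}$.

The distribution $Q_S$ may depend on $S$ and $\mathcal D$, but not on $f$. If $s$ is the log-likelihood and $Q_S$ is the posterior given $Z_S$, then the full posterior is stationary [1]. We replace this coherence condition by the following one.

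**Assumption 3.1.** There are a probability distribution $\mu$ on $\mathcal F$ and constants $\gamma>0$ and $\kappa\ge0$, none depending on the data, such that
$$\gamma\,\mu(f)\le Q_S(f)\le\gamma e^{\kappa}\mu(f)\qquad\text{for all } f,\ S,\ \mathcal D .$$

We call $\mu$ the prior. Summing over $f$ gives $e^{-\kappa}\le\gamma\le1$.

The chain starts from a fixed model $f_0$ and runs for $T$ steps. Its output $\hat f$ is a uniformly chosen iterate if $T<\infty$, and a draw from the stationary distribution if $T=\infty$. Write $\pi_{\mathcal D}$ for the law of $\hat f$ given $\mathcal D$.

Let $R\in[0,\infty]$ be a deterministic bound on $|s(f;Z_H)-s(g;Z_H)|$. Define the *effective number of candidates* $N$ and the factor $\Lambda$ by
$$N=\min\Big\{T,\ \frac1{\inf_f\mu(f)},\ e^{R}\Big\},\qquad \Lambda=1+2e^\kappa\log(1+N).$$
We assume $N<\infty$. When $T=\infty$, Doeblin's condition then gives a unique stationary distribution.

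### 3.2 Re-splitting turns $\log N$ into $\log\log N$

**Theorem 3.2.** *Under Assumption 3.1, for every score and every data distribution,*
$$\sum_{f\in\mathcal F}\Big(\mathbb E\,\pi_{\mathcal D}(f)^{1/(1-\omega)}\Big)^{1-\omega}\le\Lambda. \tag{1}$$
*Consequently:*

*(a) The mutual information satisfies $I(\hat f;\mathcal D)\le\omega^{-1}\log\Lambda$.*

*(b) If $(E_f)_{f\in\mathcal F}$ are sets with $\mathbb P(\mathcal D\in E_f)\le p$ for every fixed $f$, then $\mathbb P(\mathcal D\in E_{\hat f})\le\Lambda p^{\omega}$.*

*The same conclusions hold for the last iterate.*

Part (b) allows inference on the data that chose the model. At $\omega=1/2$, any test of level $(\alpha/\Lambda)^2$ for a fixed model has level $\alpha$ for $\hat f$. A Bonferroni correction over $N$ candidates would require level $\alpha/N$.

### 3.3 Convergence and uncertainty under misspecification

Using little information is valuable only if the chain also finds good models. For this we specialize to log-likelihoods, or more generally to additive scores.

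**Assumption 3.3.** The score is $s(f;Z_H)=\sum_{i\in H}\ell_f(Z_i)$, where each $\ell_f$ is integrable and $|\ell_f-\ell_g|\le B$ for some $B\ge1$. The function $L(f)=\mathbb E\,\ell_f(Z)$ has a maximizer $f^*$.

The boundedness condition holds for logistic CBMs with logits in $[-B,B]$. No model needs to be correct, and $f^*$ need not be unique. Write $\Delta(f)=L(f^*)-L(f)$.

Now $N\le e^{Bn}$, so $\Lambda=O(e^\kappa Bn)$ even when $T=\infty$. Theorem 3.2(a) and Fact A.2, applied to $\ell_f-\ell_{f_0}$, give
$$\Big|\mathbb E\Big[\frac1n\sum_{i}\ell_{\hat f}(Z_i)-L(\hat f)\Big]\Big|\le B\sqrt{\frac{2\log\Lambda}{m}}$$
regardless of the class and the prior.

**Theorem 3.4.** *There is a universal constant $C$ with the following property. Suppose that Assumptions 3.1 and 3.3 hold and $\omega\le1/2$. Let $\alpha\in(0,1)$, $\varepsilon>0$ and $\sigma^2\ge B\varepsilon$ satisfy*
$$\operatorname{Var}(\ell_{f^*}-\ell_f)\le\sigma^2\max\{1,\Delta(f)/\varepsilon\}\qquad\text{for all } f.$$
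*Suppose that $\eta=\mu\{\Delta\le\varepsilon\}>0$, and put $d=\kappa+\log\frac4{\eta\alpha}$. If $4e^d\le T\le\infty$ and*
$$\varepsilon\ge C\left[\sigma\sqrt{\frac{\log(\Lambda/\alpha)}{m}}+\frac{(1+\kappa)\,d\,(\sigma\sqrt m+B)}{n}\right], \tag{2}$$
*then $\mathbb P\{\Delta(\hat f)>8\varepsilon\}\le\alpha$.*

The Bernstein condition $\operatorname{Var}(\ell_{f^*}-\ell_f)\le V\Delta(f)^\beta$, with $\beta\in[0,1]$, allows $\sigma^2=(V+B)\varepsilon^\beta$ for $\varepsilon\le1$. It always holds with $\beta=0$. For $T=\infty$ and bounded $\kappa$, we obtain three consequences.

- **Consistency.** If $\mu(f^*)$ is bounded below and $m/\log n\to\infty$, then $\Delta(\hat f)\to0$ in probability. Ignoring slightly more than $\log n$ random observations per step is enough.
- **Adaptation.** If moreover $\omega$ is fixed, then $\Delta(\hat f)=O_P((\log n/n)^{1/(2-\beta)})$. The algorithm uses neither $V$ nor $\beta$.
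- **Large pools.** If $\mu$ is uniform on $N$ models and $m\asymp n/\log N$, the rate is $(\log N\log\log N/n)^{1/(2-\beta)}$. This is the usual rate for empirical risk minimization, up to the factor $\log\log N$.

Next we show that the chain does not confidently discard an optimal model. The set
$$\mathcal C_\tau=\{f:\pi_{\mathcal D}(f)\ge\tau\mu(f)\}$$
always has $\pi_{\mathcal D}$-probability at least $1-\tau$, so it is a credible set.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.3 there is a constant $C'$, depending only on $\omega$ and $B$, such that for every $\alpha\in(0,1)$ and every maximizer $f^*$ of $L$,*
$$\mathbb P(f^*\in\mathcal C_\tau)\ge1-\alpha\qquad\text{when }\tau=(\alpha/\Lambda)^{C'}.$$

For fixed $\alpha$ and $\kappa$, this $\tau$ is only polynomially small in $n$. The posterior has no such guarantee. For two tied models whose log-likelihood ratio is not constant, its log odds fluctuate on the scale $\sqrt n$, so any polynomially small $\tau$ gives limiting coverage $1/2$.

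The set $\mathcal C_\tau$ is also informative. Fix the data distribution, $\mu$, $\kappa$ and $\omega\le1/2$, take $T=\infty$, and let $f$ satisfy $\mu(f)>0$ and $\Delta(f)>0$. Theorem 3.4 gives $\mathbb E\,\pi_{\mathcal D}(f)\le\exp(-n^{1/3})$ for large $n$. Markov's inequality then gives $\mathbb P(f\in\mathcal C_\tau)\to0$.

### 3.4 Putting it together: Concept search with an LLM

**An arbitrary LLM with a pilot sample.** Let the LLM read an independent pilot sample in any way, and fit the coefficients on that sample too. Given the pilot sample, independent calls are draws from one distribution $\mu$. Assumption 3.1 then holds conditionally with $\kappa=0$, even if the LLM hallucinates or memorizes its input. The sampler never evaluates $\mu$.

**An LLM that reads a summary of $S$.** BC-LLM shows its LLM a short list of keyphrases. Suppose that the proposal depends on the data only through a summary from a fixed set of size $W$. With probability $1/2$, replace the summary by a uniformly random one, as in a defensive mixture [25]. Let $\mu$ be the average of the $W$ proposal distributions. Then Assumption 3.1 holds with $\gamma=1/2$ and $\kappa=\log(W+1)$.

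**Integrated coefficients and coordinate updates.** BC-LLM integrates out the coefficients and changes one concept at a time. The information bound extends to these features as follows.

**Proposition 3.6.** *(i) Let the state be a list $c$ of $K$ concepts with values in $[0,1]$, with logistic coefficients uniform a priori on $\{\theta\in\mathbb R^{K+1}:\|\theta\|_1\le B\}$. In Algorithm 1, replace $e^{s}$ by*
$$p(\mathbf y_H\mid \mathbf y_S,c,\mathbf X)+p(\mathbf y_H\mid c,\mathbf X).$$
*Under Assumption 3.1, Theorem 3.2 holds with $N=\min\{T,e^{Bn}\}$ and with $\kappa$ increased by $\log(1+e^Bn^{K+1})$.*

*(ii) Run $J$ chains in succession on the same data. The starting state, score, proposal and prior of each chain may depend arbitrarily on the earlier outputs. Suppose that, for each value of those outputs, the chain satisfies Assumption 3.1, with a common $\omega$ and a factor of at most $\Lambda$. Then Theorem 3.2 holds for the tuple of outputs, with $\Lambda^J$ in place of $\Lambda$.*

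The first summand in (i) is the score used in [1], and the second is a floor that we add. For bounded $B$ and $\kappa$, the whole search uses $O(K\log n/\omega)$ nats, with no term for the size of the concept space.

In (ii), each chain can be one visit to a coordinate, with any number of proposals. The LLM's conditionals for different coordinates need not be compatible.

**Computational cost.** Each step uses one proposal and its annotations. When $\kappa=0$, Theorem 3.4 needs $16/(\eta\alpha)$ steps. It takes $1/\eta$ steps on average just to propose an $\varepsilon$-optimal model.

## 4 Examples and lower bounds

The first example, modeled on Grünwald and Langford [5], separates the chain from the posterior.

**Proposition 4.1.** *For each $b\in(0,1]$ there are a data distribution, a countable class of one-concept CBMs with fixed coefficients and $B=1$, and a prior with $\mu(f^*)=1/2$, for which the following holds. A draw from the posterior with likelihood raised to the power $b$ has mutual information $\Omega(n)$ with $\mathcal D$. With probability tending to one, its concept is independent of the label.*

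With $Q_S=\mu$ and $\omega=1/2$, the stationary chain in this example uses $O(\log n)$ nats and selects $f^*$ with probability tending to one. The case $b=1$ also shows that Assumption 3.1 cannot simply be dropped, since a perfectly coherent LLM reproduces the posterior and its failure.

**Proposition 4.2.** *For infinitely many $N$ there are a sample size, a data distribution and a non-additive score on $N$ models such that the stationary chain with uniform proposals and $\omega=1/2$ has*
$$I(\hat f;\mathcal D)\ge(\tfrac14-o(1))\log\log N.$$

At fixed $\omega$, condition (2) asks for a sample size quadratic in $d$. Up to logarithmic factors, any method that uses so little information pays this price. To state this, let $x$ be uniform on $[k]$ and let $y\in\{\pm1\}$ have an arbitrary conditional law. Consider the $N=2^k$ logistic models with logits $f:[k]\to\{\pm1\}$.

**Proposition 4.3.** *Any procedure with $I(\hat f;\mathcal D)\le I_0$ for all these distributions has, for one of them,*
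$$\mathbb E\Delta(\hat f)\ge\frac1{16}\min\Big\{1,\frac{k}{\sqrt{2nI_0}}\Big\}.$$
*Conversely, let $\Lambda=1+2\log(1+2^k)$ and $4\log\Lambda\le I_0\le k\le n$. The stationary chain with uniform proposals and $m=\lceil n\log\Lambda/I_0\rceil$ has, for all these distributions,*
$$I(\hat f;\mathcal D)\le I_0,\qquad \mathbb E\Delta(\hat f)=O\Big(\frac{k\sqrt{\log k}}{\sqrt{nI_0}}\Big).$$

On this class, varying $\omega$ therefore traces the optimal tradeoff between risk and information, up to $\sqrt{\log\log N}$.

## 5 Discussion

The random split in BC-LLM was introduced so that an unknown prior would cancel from the acceptance ratio. Under Assumption 3.1, redrawing it at every step also reduces the information used by the search from $\log N$ to $\log\log N$. With bounded log-likelihood ratios, this leads to consistency and coverage in settings where the posterior has neither.

*Limitations.* The gain is largest for long runs and small $\kappa$. The constants in Theorems 3.4 and 3.5 are not optimized, so Theorem 3.5 gives the order of a valid threshold rather than a practical value. Both theorems require the coefficients to be part of the state.

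*Future work.* Two features of the published algorithm remain open: the partial Bayes factor without a floor, and the stationary law of the interleaved coordinate scan. Proposition 3.6(ii) does not address the latter, because its bound grows with the number of visits.

# Appendix

## A Standard inequalities

Throughout, $\mathbb E_S$ averages over the split with the data held fixed. For numbers $u_1,\dots,u_n$, write $\bar u$ for their mean and $v=\frac1n\sum_i(u_i-\bar u)^2$ for their empirical variance.

**Fact A.1** [20]. Let $Z_1,\dots,Z_n$ be independent, and let $g_j\ge0$ depend only on $Z_{H_j}$. If the weights $w_j>0$ satisfy $\sum_{j:\,i\in H_j}w_j=1$ for every $i$, then $\mathbb E\prod_jg_j^{w_j}\le\prod_j(\mathbb Eg_j)^{w_j}$.

**Fact A.2** [6, 7]. If $G(f,\mathcal D)$ is centered and sub-Gaussian with variance proxy $\varsigma^2$ for each fixed $f$, then $|\mathbb E\,G(\hat f,\mathcal D)|\le\sqrt{2\varsigma^2I(\hat f;\mathcal D)}$.

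**Fact A.3.** If $|u_i|\le B$, $A\subset[n]$ is a uniform subset of size $r$, and $|t|\le1/(2B)$, then
$$\mathbb E\exp\Big(t\sum_{i\in A}(u_i-\bar u)\Big)\le e^{rt^2v}.$$
This follows from Hoeffding's comparison with sampling with replacement [26, Theorem 4] and the bound $e^z\le1+z+z^2$ for $|z|\le1$.

**Fact A.4** [27, Theorem 1]. If the $u_i\in[-B,B]$ are IID and $z>0$, then with probability at least $1-3e^{-z}$,
$$|\bar u-\mathbb Eu_1|\le\sqrt{2vz/n}+6Bz/n.$$

## B Proof of Theorem 3.2 and Proposition 3.6

Define
$$r_H(f)=\sum_g\mu(g)\,a_H(f,g),\qquad r(f)=\mathbb E_S\,r_H(f).$$
Since $r_H(f)\ge\max\{\mu(f),e^{-R}\}$, the definition of $N$ implies that either $T\le N$, or $r(f)\ge1/N$ for all $f$.

**Proof of Theorem 3.2.**

*Step 1: Entry and exit.* Fix $\mathcal D$ and let $p_t$ be the law of iterate $t$. Count a proposal of the incumbent itself as an accepted move. From $f$, a move is accepted with probability at least $\gamma r(f)$. From any state, $f$ is proposed with probability at most $\gamma e^\kappa\mu(f)$. Hence
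$$p_{t+1}(f)\le(1-\gamma r(f))\,p_t(f)+\gamma e^\kappa\mu(f). \tag{3}$$
Iterating and using $\gamma\le1$ gives
$$p_t(f)\le\mathbf 1\{f=f_0\}+e^\kappa\mu(f)\min\{t,1/r(f)\}.$$
For a stationary law $\pi$, (3) gives $\pi(f)\le e^\kappa\mu(f)/r(f)$. Since $\min\{N,1/r\}\le2/(r+1/N)$, in both cases
$$\pi_{\mathcal D}(f)\le\mathbf 1\{f=f_0\}+\frac{2e^\kappa\mu(f)}{r(f)+1/N}. \tag{4}$$
The same bound holds for any mixture of $p_0,\dots,p_T$. It is all that the remaining steps use.

*Step 2: Comparison with measures that omit data.* Put
$$\nu_H(f)=\mathbf 1\{f=f_0\}+\frac{2e^\kappa\mu(f)}{r_H(f)+1/N},$$
which depends on the data only through $Z_H$. The right side of (4) is a log-convex function of $r(f)$, because sums of log-convex functions are log-convex. With $M=\binom nm$, Jensen's inequality gives
$$\pi_{\mathcal D}(f)\le\prod_H\nu_H(f)^{1/M}. \tag{5}$$

Each $\nu_H$ has small total mass. Indeed,
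$$r_H(f)\ge u_H(f):=\mu\{g:s(g;Z_H)\ge s(f;Z_H)\}.$$
For $f\sim\mu$, the upper-tail probability $u_H(f)$ stochastically dominates a uniform variable on $[0,1]$. Therefore
$$\sum_f\nu_H(f)\le1+2e^\kappa\int_0^1\frac{du}{u+1/N}=\Lambda. \tag{6}$$

*Step 3: Averaging over the data.* Every index belongs to exactly $(1-\omega)M$ of the sets $H$. Let $q=1/(1-\omega)$ and apply Fact A.1 with weights $q/M$. By (5) and the arithmetic–geometric mean inequality,
$$\psi(f):=\big(\mathbb E\,\pi_{\mathcal D}(f)^q\big)^{1/q}\le\prod_H\big(\mathbb E\,\nu_H(f)\big)^{1/M}\le\frac1M\sum_H\mathbb E\,\nu_H(f).$$
Summing over $f$ and using (6) gives $\Psi:=\sum_f\psi(f)\le\Lambda$, which is (1).

*Step 4: Consequences.* Hölder's inequality gives $\mathbb E[\pi_{\mathcal D}(f)\mathbf 1\{\mathcal D\in E_f\}]\le\psi(f)p^\omega$. Summing over $f$ proves (b).

Mutual information is at most the expected divergence from $\pi_{\mathcal D}$ to any fixed distribution. Taking that distribution to be $\psi/\Psi$ and applying Jensen's inequality,
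$$I(\hat f;\mathcal D)\le\log\Psi+\mathbb E\log\frac{\pi_{\mathcal D}(\hat f)}{\psi(\hat f)}\le\log\Psi+\frac1{q-1}\log\sum_{f:\,\psi(f)>0}\frac{\mathbb E\,\pi_{\mathcal D}(f)^q}{\psi(f)^{q-1}}=\frac{\log\Psi}{\omega}.$$
This proves (a). ∎

**Proof of Proposition 3.6.** (i) Let $\Theta$ be the coefficient set. Let $F(\theta)$ be the log-likelihood of $c$ on $H$, with maximizer $\hat\theta\in\Theta$. The function $F$ is concave and varies by at most $Bn$. Hence $F\ge F(\hat\theta)-B$ on the set $(1-1/n)\hat\theta+\Theta/n$, which has prior mass $n^{-(K+1)}$. It follows that
$$p(\mathbf y_H\mid\mathbf y_S,c,\mathbf X)\le e^{F(\hat\theta)}\le e^Bn^{K+1}\,p(\mathbf y_H\mid c,\mathbf X).$$
Put $\kappa'=\log(1+e^Bn^{K+1})$. The acceptance probability is at least $e^{-\kappa'}$ times that for the score $\log p(\mathbf y_H\mid c,\mathbf X)$. That score depends only on $Z_H$ and has $R\le Bn$. So (3) holds for it with $(\gamma,\kappa)$ replaced by $(\gamma e^{-\kappa'},\kappa+\kappa')$, and the rest of the proof is unchanged.

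(ii) Multiply the bounds (5) for the $J$ conditional laws. The joint law of the outputs is then at most the geometric mean over $H$ of
$$\prod_{j=1}^J\nu_{j,H}(f_j\mid f_1,\dots,f_{j-1}).$$
For a fixed tuple, this product depends only on $Z_H$. Summing over $f_J,\dots,f_1$ in turn shows that its total mass is at most $\Lambda^J$. Steps 3 and 4 now apply. ∎

## C Proof of Theorem 3.4

Let $h=n-m\ge n/2$. Write $u_i(f)=\ell_{f^*}(Z_i)-\ell_f(Z_i)$, with empirical mean $\hat\Delta(f)$ and empirical variance $\hat v(f)$. We use $\Lambda>2$ and $d\ge\log4$ when taking $C$ large.

*Step 1: Removing atypical models.* Put $\Delta_+=\max\{\varepsilon,\Delta(f)\}$ and $w=\sigma^2\Delta_+/\varepsilon$. Call $f$ *typical* if
$$|\hat\Delta(f)-\Delta(f)|\le\Delta_+/2\quad\text{and}\quad\hat v(f)\le2w,$$
and let $U$ be the set of all other models.

The variance of $u_i(f)$ is at most $w$, and $B\Delta_+\le w$. By Bernstein's inequality, the first condition fails with probability at most $2\exp(-n\Delta_+^2/(11w))$.

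For the second condition, $\hat v(f)$ is at most the average of the variables $(u_i(f)-\Delta(f))^2\in[0,4B^2]$. By the multiplicative Chernoff bound, the condition fails with probability at most $\exp(-nw/(12B^2))$.

Both $\Delta_+^2/w$ and $w/B^2$ are at least $\varepsilon^2/\sigma^2$. Thus
$$\mathbb P(f\in U)\le p:=3\exp\big(-n\varepsilon^2/(12\sigma^2)\big).$$

The first term of (2) gives $m\varepsilon^2/\sigma^2\ge C^2\log(\Lambda/\alpha)$. Multiplying the lower bounds on $\varepsilon$ supplied by the two terms gives $n\varepsilon^2/\sigma^2\ge C^2d/2$. For large $C$, Theorem 3.2(b) therefore yields
$$\mathbb E\,\pi_{\mathcal D}(U)\le\Lambda p^\omega\le\alpha/4,\qquad\mathbb E\,\mu(U)\le p\le e^{-2d}. \tag{7}$$

Every typical model has $\Delta_+\le2\max\{\varepsilon,\hat\Delta(f)\}$, and hence
$$\hat v(f)\le4\sigma^2\max\{1,\hat\Delta(f)/\varepsilon\}. \tag{8}$$
Until the end of Step 4, fix a dataset with $\mu(U)\le\eta/2$.

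*Step 2: Comparing two typical models.* Let $X(f)=\sum_{i\in H}u_i(f)$, so that
$$X(f)=h\hat\Delta(f)-\sum_{i\in S}\big(u_i(f)-\hat\Delta(f)\big).$$
Set $\lambda=1/(4\sigma\sqrt m+4B)$. By (2), $\lambda h\varepsilon\ge C(1+\kappa)d/8\ge1$.

Take typical $f,g$ with $\hat\Delta(f)\le4\varepsilon$ and $G:=\hat\Delta(g)-\hat\Delta(f)\ge0$. Since $\lambda\le1$, both $a_H(f,g)$ and $1-a_H(g,f)$ are at most $e^{\lambda(X(f)-X(g))}$. By Cauchy–Schwarz, Fact A.3 and (8),
$$\begin{aligned}\log\mathbb E_S\,e^{\lambda(X(f)-X(g))}&\le-\lambda hG+2\lambda^2m\big(\hat v(f)+\hat v(g)\big)\\&\le-\lambda hG+4+\frac G{2\varepsilon}\ \le\ 4-\frac{\lambda hG}2.\end{aligned}$$

Let $Q=\mathbb E_SQ_S$. The probability of an accepted move from $f$ to $g$ is $Q(g)a(f,g)$, where
$$a(f,g)=\mathbb E_S\Big[\frac{Q_S(g)}{Q(g)}\,a_H(f,g)\Big]$$
and $0/0$ is read as $1$. The weight $Q_S(g)/Q(g)$ has mean one and is at most $e^\kappa$. With $\delta=2(\kappa+6)/(\lambda h)$, we conclude that for every integer $j\ge0$,
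$$G\ge j\delta\quad\Longrightarrow\quad\max\{a(f,g),\,1-a(g,f)\}\le e^{-2j}. \tag{9}$$

*Step 3: Levels where the proposal mass grows slowly.* For $j\ge0$ let
$$A_j=\{f\notin U:\hat\Delta(f)\le2\varepsilon+j\delta\},\qquad q_j=Q(A_j).$$
Call $A_j\setminus A_{j-1}$ *level* $j$, with $A_{-1}=\emptyset$, and let $\pi_j$ be its mass under $\pi_{\mathcal D}$.

Put $J=\lfloor2\varepsilon/\delta\rfloor$. Since $2\varepsilon/\delta\ge Cd/48$, we have $J\ge51d$ for large $C$. Typical models with $\Delta>8\varepsilon$ lie outside $A_J$. Typical models with $\Delta\le\varepsilon$ lie in $A_0$, so
$$q_0\ge\gamma\eta/2\ge e^{-d}.$$

Call $j$ *flat* if $q_l\le e^{l-j}q_j$ for all $l>j$. We claim that at most $d$ indices are not flat. Take the smallest such index $j$, choose $l>j$ with $l-j<\log(q_l/q_j)$, and repeat starting from $l$. The resulting disjoint intervals $[j,l)$ cover all indices that are not flat. Their total length is at most $\log(1/q_0)\le d$, which proves the claim.

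*Step 4: Flow across a flat level.* Under $\pi_{\mathcal D}$, the one-step probability flow into any set exceeds the flow out of it by at most $1/T$. This follows by telescoping when $T<\infty$, and by stationarity when $T=\infty$.

Let $j<J$ be flat. Models at levels $i\le j<l$ differ in $\hat\Delta$ by more than $(l-i-1)\delta$. By (9), the flow into $A_j$ is at least $\frac12q_j\sum_{l\ge j+2}\pi_l$. By (9) and flatness, the flow out of $A_j$ is at most
$$Q(U)+\sum_{i\le j}\pi_i\sum_{l>j}q_l\,e^{-2(l-i-1)}\le Q(U)+5q_j\sum_{i\le j}\pi_ie^{i-j}.$$
Using $Q(U)\le\gamma e^\kappa\mu(U)$, $q_j\ge\gamma\eta/2$ and $\gamma\ge e^{-\kappa}$, we obtain
$$\sum_{l\ge j+2}\pi_l\le10\sum_{i\le j}\pi_ie^{i-j}+\xi,\qquad\xi:=\frac{4e^\kappa}{\eta}\Big(\mu(U)+\frac1T\Big). \tag{10}$$

Define the smoothed tail $\Phi_j=\sum_i\pi_i\min\{1,e^{i-j}\}$, which is nonincreasing in $j$ and at most one. With $b_j=\sum_{i\le j+1}\pi_ie^{i-j-1}$,
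$$\Phi_{j+1}=b_j+\sum_{l\ge j+2}\pi_l,\qquad\Phi_{j+2}=\Phi_{j+1}-(1-e^{-1})b_j.$$
By (10), $\Phi_{j+1}\le29b_j+\xi$. Hence, for every flat $j<J$,
$$(\Phi_{j+2}-\xi)_+\le e^{-1/50}\,(\Phi_{j+1}-\xi)_+.$$
There are at least $J-d\ge50d$ such indices. Therefore $\sum_{l>J}\pi_l\le\Phi_{J+1}\le\xi+e^{-d}$.

*Step 5: Conclusion.* We have shown that
$$\pi_{\mathcal D}\{\Delta>8\varepsilon\}\le\pi_{\mathcal D}(U)+\xi+e^{-d}.$$
This also holds when $\mu(U)>\eta/2$, because then $\xi>1$. Since $4e^\kappa/\eta=\alpha e^d$, (7) and $T\ge4e^d$ give $\mathbb E\xi\le\alpha(e^{-d}+1/4)\le\alpha/2$. Finally, $e^{-d}\le\alpha/4$. Taking expectations and using (7) once more completes the proof. ∎

## D Proof of Theorem 3.5

*Step 1: Most incumbents have little empirical advantage over $f^*$.* Let $\pi'=\pi_{\mathcal D}$ if $T=\infty$, and let $\pi'=\frac1T\sum_{t=0}^{T-1}p_t$ otherwise. One step of the chain takes $\pi'$ to $\pi_{\mathcal D}$. Also, $\pi'$ satisfies (4), so Theorem 3.2(b) applies to it.

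Put $z=\log3+\omega^{-1}\log(2\Lambda/\alpha)$ and $y=6z$. For a fixed $f$, the variables $u_i=\ell_f(Z_i)-\ell_{f^*}(Z_i)$ have nonpositive mean. By Fact A.4, the inequality
$$\sum_iu_i\le\sqrt{nvy}+By \tag{11}$$
fails with probability at most $3e^{-z}=(\alpha/(2\Lambda))^{1/\omega}$.

By Theorem 3.2(b), the expected $\pi'$-mass of the models that violate (11) is at most $\alpha/2$. By Markov's inequality, with probability at least $1-\alpha$ the models that satisfy (11) have $\pi'$-mass at least $1/2$.

*Step 2: These incumbents can lose to $f^*$.* By Lemma D.1 below, every model that satisfies (11) has $\mathbb E_S\,a_H(f,f^*)\ge e^{-C_1y}$. On the event of Step 1,
$$\pi_{\mathcal D}(f^*)\ge\sum_f\pi'(f)\,\gamma\mu(f^*)\,\mathbb E_S\,a_H(f,f^*)\ge\tfrac12\gamma e^{-C_1y}\mu(f^*).$$
Since $\gamma\ge e^{-\kappa}\ge1/\Lambda$ and $\Lambda/\alpha>2$, the right side is at least $(\alpha/\Lambda)^{C'}\mu(f^*)$ for a suitable $C'=C'(\omega,B)$. ∎

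**Lemma D.1.** *If numbers $u_1,\dots,u_n\in[-B,B]$ satisfy (11) with $y\ge1$, then*
$$\mathbb E_S\min\big\{1,e^{-\sum_{i\in H}u_i}\big\}\ge e^{-C_1y},$$
*where $C_1$ depends only on $\omega$ and $B$.*

*Proof.* Let $\omega_0=\min\{\omega,1-\omega\}$ and $r=\omega_0n$, and put
$$W=\sum_{i\in H}(u_i-\bar u)=-\sum_{i\in S}(u_i-\bar u).$$
We first show that for $0<t\le1/(2B)$,
$$e^{rt^2v/6}\le\mathbb E_S\,e^{-tW}\le e^{rt^2v}. \tag{12}$$
The upper bound is Fact A.3 applied to the smaller side of the split.

For the lower bound, generate the smaller side by drawing $r$ disjoint pairs uniformly and taking one member of each pair by a fair coin. Given the pairs, $W=W_0+\sum_j\epsilon_jb_j$, where the $\epsilon_j$ are independent signs and $b_j$ is half the difference within pair $j$. Here $\mathbb EW_0=0$, $|b_j|\le B$ and $\mathbb Eb_j^2\ge v/2$. Average over the signs, use $\log\cosh x\ge x^2/3$ for $|x|\le1$, and apply Jensen's inequality over the pairs. This proves (12).

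Let $A=12/\omega_0$ and $t=\min\{1/(4B),\,A\sqrt{y/(nv)}\}$, with $t=1/(4B)$ if $v=0$. By (12) and the Paley–Zygmund inequality, the event $e^{-tW}\ge\frac12\mathbb E_Se^{-tW}$ has probability at least $\frac14e^{-4rt^2v}\ge\frac14e^{-4A^2y}$. On this event, (11) and (12) give
$$\sum_{i\in H}u_i\le\frac1t-\frac{rtv}6+\sqrt{nvy}+By.$$

If $t=A\sqrt{y/(nv)}$, then $rtv/6=2\sqrt{nvy}$ and $1/t\le\sqrt{nvy}$, so the right side is at most $By$. Otherwise $t=1/(4B)$ and $\sqrt{nv}\le4AB\sqrt y$, so it is at most $(4A+5)By$. The lemma follows with $C_1=\log4+4A^2+(4A+5)B$. ∎

## E Proofs for Section 4

For a logit $f(x)\in\{\pm1\}$ and a label $y\in\{\pm1\}$, the logistic log-likelihood equals $yf(x)/2$ plus a constant.

**Proof of Proposition 4.1.** Put $u=b/16$. Let $y$ be a uniform sign. Let the products $x_jy$, $j\ge0$, be independent signs that are independent of $y$, with mean $u/8$ for $j=0$ and mean zero otherwise. Model $f_j$ has logit $x_j$ and prior mass $1/((j+1)(j+2))$. The unique optimum is $f_0$.

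If $r_j$ is the empirical mean of $x_jy$, the posterior weights are proportional to $\mu(f_j)e^{bnr_j/2}$.

For $j\ge1$ and large $n$, Cramér's theorem gives $\mathbb P(r_j\ge u)\ge e^{-nu^2}$. So with probability tending to one, some $1\le j\le e^{2nu^2}$ has $r_j\ge u$. Its weight is at least
$$\tfrac16e^{-4nu^2+bnu/2}=\tfrac16e^{bnu/4}.$$
The models with $r_j\le u/4$ have total weight at most $e^{bnu/8}$, and they include $f_0$ with probability tending to one.

A posterior draw therefore has $j\ge1$ and $r_j>u/4$ with probability tending to one. Its expected generalization gap is at least $u/8-o(1)$, so Fact A.2 gives $I=\Omega(n)$. ∎

**Proof of Proposition 4.2.** Let $J\to\infty$ and take an even $n\ge4J$. Let the $Z_i$ be Bernoulli with mean $J/(2n)$, and write $Y=\sum_iZ_i$ and $Y_H=\sum_{i\in H}Z_i$.

Take $8^{Jj}$ models of type $j$ for each $j=0,\dots,J$, so that $8^{J^2}\le N\le2\cdot8^{J^2}$. A model of type $j$ has score $-Aj$ if $j\ge Y_H$ and score $-A(J+1)$ otherwise, where $e^{-A}=8^{-J}/N$. Let $\mu_j$ and $\pi_j$ be the prior and stationary masses of type $j$.

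Suppose that $Y\le J$, which fails with probability at most $e^{-J/6}$. Then $\sum_{j<Y}\mu_j\le2\cdot8^{-J}\mu_Y$.

A split has $Y_H=Y$ with probability at least $4^{-J}$. On such a split, an incumbent of type $j<Y$ loses to every challenger. By (3),
$$\sum_{j<Y}\pi_j\le4^J\sum_{j<Y}\mu_j\le2^{1-J}.$$

The flow into type $Y$ is at least $\mu_Y\sum_{j>Y}\pi_j$. The flow out of it is at most $\sum_{j<Y}\mu_j+e^{-A}\le3\cdot8^{-J}\mu_Y$. Hence $\sum_{j>Y}\pi_j\le3\cdot8^{-J}$.

So $\hat f$ has type $Y$ with probability $1-o(1)$. If $\hat f$ and $\mathcal D$ were independent, this event would have probability at most $\max_j\mathbb P(Y=j)=O(J^{-1/2})$. The data-processing inequality gives
$$I(\hat f;\mathcal D)\ge(\tfrac12-o(1))\log J=(\tfrac14-o(1))\log\log N.\qquad∎$$

**Proof of Proposition 4.3.** Write $\theta_j=\mathbb E[y\mid x=j]$, so that
$$\Delta(f)=\frac1{2k}\sum_j\big(|\theta_j|-\theta_jf(j)\big).$$
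Draw the $\theta_j$ independently and uniformly from $[-a,a]$, where $a\le1/2$. Integrating by parts in $\theta_j$ and differentiating the likelihood gives
$$\sum_j\mathbb E\,\theta_j\hat f(j)=\sum_j\mathbb E\Big[\frac{a^2-\theta_j^2}2\,\partial_{\theta_j}\mathbb E_\theta\hat f(j)\Big]=\mathbb E\sum_{i=1}^nw_{x_i}\hat f(x_i)(y_i-\theta_{x_i}),$$
where $w_j=(a^2-\theta_j^2)/(2(1-\theta_j^2))\in[0,a^2/2]$.

For fixed $\theta$ and $f$, the last sum is centered and sub-Gaussian with variance proxy $na^4/4$. By Fact A.2, its expectation at $\hat f$ is at most $\frac12a^2\sqrt{2nI_0}$. Therefore
$$\mathbb E\Delta(\hat f)\ge\frac a4\Big(1-\frac{a\sqrt{2nI_0}}k\Big).$$
Taking $a=\frac12\min\{1,k/\sqrt{2nI_0}\}$ proves the lower bound.

For the upper bound, the hypotheses give $m\le n/2$ and $m\asymp n\log\Lambda/I_0$. Theorem 3.2(a) gives $I(\hat f;\mathcal D)\le I_0$.

Apply Theorem 3.4 with $\kappa=0$, $B=\sigma=1$ and $\eta\ge2^{-k}$. Values $\varepsilon>1$ need no argument, because $\Delta\le1$. Integrating the tail bound over $\alpha$ gives
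$$\mathbb E\Delta(\hat f)=O\Big(\sqrt{\frac{\log\Lambda}m}+\frac{k\sqrt m}n\Big)=O\Big(\sqrt{\frac{I_0}n}+\frac{k\sqrt{\log k}}{\sqrt{nI_0}}\Big).$$
The second term dominates because $I_0\le k$. ∎
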